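# Nonlinear Encoding in Hierarchical Gradient Coding: A Nearly Logarithmic Worst-Case Gain over Linear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical gradient coding, a server recovers a sum of partial gradients from workers that reach it through relays. Gholami, Jahani-Nezhad, Wan and Caire studied the communication loads of this problem under linear encoding, and asked whether linear encoding is optimal in general. We show that, for a prescribed data assignment, it can lose an unbounded factor over every finite field. Let $s$ be the number of straggling relays plus twice the number of adversarial relays. For every field, every $\epsilon>0$ and all sufficiently large $s$, we construct an unevenly replicated assignment and a nonlinear scheme for it. The scheme has the optimal relay-to-server load, and its largest worker-to-relay load is smaller than that of every linear scheme by a factor of at least $(\log s)^{1-\epsilon}$. It is deterministic and recovers the sum exactly. The lower bound assumes linearity only at the workers, and it holds for every gradient dimension. A simple upper bound of $O(\log s)$ shows that the exponent cannot be improved.

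## I. Introduction

Large models are commonly trained by dividing the data among workers, which compute partial gradients for a central server. The cost of sending these vectors, together with slow or faulty nodes, limits the speed of training. Gradient coding, introduced by Tandon *et al.* [1], replicates the data so that the sum can be recovered without some of the workers. Ye and Abbe [2] showed that replication can also shorten the messages. Jahani-Nezhad and Maddah-Ali [3] found the optimal load of linear schemes for an arbitrary data assignment in a star network.

To relieve the server, one can group the workers into clusters, each served by a relay. Gholami *et al.* [4] considered this model with stragglers and adversaries in both layers. Their main theorem gives the loads $d/m_1$ for the relays and $d/(m_1m_2^{(n)})$ for the workers of Cluster $n$. Here $d$ is the gradient dimension, and $m_1,m_2^{(n)}$ are determined by the minimum replication and the numbers of faulty nodes. Their converse assumes linear encoding, and [4, Remark 1] leaves open whether linear encoding is optimal in general. Zhang *et al.* [5] later added security against the server, collusion and multi-dimensional tasks, again for linear schemes.

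Nonlinear codes are known to help in network coding [6] and in sum-networks with several terminals [7]. Those examples rely on the freedom to design the network and its terminals. In hierarchical gradient coding the network is a two-layer tree, one receiver wants one sum, and every fault pattern of a given size must be tolerated. We are not aware of an earlier separation in this model.

Our contribution is a negative answer to the question of [4] for prescribed assignments. It has two parts.

- We construct an assignment and a scheme in which the workers add their symbols modulo a constant integer. The worker load is $O(d/L)$, where $L$ is a parameter of the assignment, and the relay load is optimal.
- We prove that on this assignment every linear scheme has a worker load of $\Omega\big((\log s)^{1-\epsilon}d/L\big)$, even if the relays are nonlinear and their links are unlimited. The main step shows that relay faults, together with datasets of very different replication, force one small group of workers to serve many independent tasks.

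We borrow several tools. The rank argument goes back to Razborov [8] and Gál [9], and it was applied to vector-linear secret sharing in [10]. Lemma 1 follows the lifting method of Pitassi and Robere [11] and de Rezende *et al.* [12]. The difference between characteristic zero and characteristic $p$ behind it appears in the work of Beame and Riis [13] and Göös *et al.* [14]. Our last counting step is modeled on the lower bounds for locally decodable codes of Katz and Trevisan [15]. We prove each of these tools in the form that we need.

**Notation:** We write $[n]=\{1,\dots,n\}$, $\mathbb Z_Q$ for the integers modulo $Q$, and $\mathbf e_j$ for the $j$-th unit vector. The field $\mathbb F_q$ has characteristic $p$. Logarithms have base 2 unless another base is shown.

## II. Problem Setting

We use the model of [4]. There are $K$ datasets $\mathcal D_1,\dots,\mathcal D_K$ with partial gradients $\mathbf g_k\in\mathbb F_q^d$, and the server wants $\mathbf g=\sum_k\mathbf g_k$. There are $N_1$ clusters, each consisting of a relay and its workers. The assignment of datasets to workers is fixed in advance.

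Let $r^k_{2,n}$ be the number of workers in Cluster $n$ that hold $\mathcal D_k$, and let $r_{2,n}$ be its least positive value over $k$. Let $r_1$ be the least number of clusters in which a dataset appears.

Each worker in Cluster $n$ sends its relay $C_2^{(n)}$ symbols of $\mathbb F_q$, computed from the partial gradients of its datasets. In that cluster, up to $s_2^{(n)}$ messages may be missing and up to $a_2^{(n)}$ may be arbitrarily wrong. Each relay sends the server $C_1$ symbols, computed from what it received. Up to $s_1$ relay messages may be missing and up to $a_1$ may be wrong. We put
$$s=s_1+2a_1,\qquad m_1=r_1-s,\qquad m_2^{(n)}=r_{2,n}-s_2^{(n)}-2a_2^{(n)} .$$
A *system* consists of the clusters, the assignment and the fault parameters.

**Definition 1 (Schemes).** A *scheme* for a system consists of a dimension $d$ and deterministic encoding and decoding functions with which the server outputs $\mathbf g$ for all inputs and all admissible faults. It is *linear* if the workers' functions are $\mathbb F_q$-linear. Its *normalized loads* are $C_1/d$ and $C_2^{(n)}/d$ for $n\in[N_1]$.

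The relays and the server of a linear scheme are unrestricted, so this class contains the schemes of [4].

**Definition 2 (Price of linearity).** Let $\kappa_q(s)$ be the infimum of all $\kappa$ with the following property. For every system with $s_1+2a_1=s$ and every scheme for it over $\mathbb F_q$, there is a linear scheme for that system, of any dimension, in which each normalized load is at most $\kappa$ times as large.

We use two standard facts.

- **(F1)** If two tuples of messages differ in at most $s'+2a'$ positions, then they can be made identical by at most $s'$ erasures and $a'$ errors in each.
- **(F2)** Given $K$ subspaces of a finite-dimensional space over a field $\mathbb K$ with $|\mathbb K|>K\Lambda$, some linear map to $\mathbb K^\Lambda$ has rank $\min\{\Lambda,\dim X\}$ on each given subspace $X$. Indeed, the product of one nonzero minor for each subspace is a polynomial of degree less than $|\mathbb K|$ in the entries of the map.

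## III. Nonlinear Hierarchical Gradient Coding

We state the results in Subsection III-A, illustrate the encoding in Subsection III-B, and describe the general scheme in Subsection III-C.

### A. Main Results

**Theorem 1.** *For every prime $p$ and $\epsilon\in(0,1)$ there are positive integers $c$ and $s_0$ such that the following holds. For all $s_1,a_1$ with $s=s_1+2a_1\ge s_0$, there are an integer $L\le s$ and a system with $5s$ clusters, at most $s^{1+\epsilon}$ workers per cluster, $r_1=s+1$ and $s_2^{(n)}=a_2^{(n)}=0$, such that for every power $q$ of $p$:*

1. *For infinitely many $d$ there is a scheme with*
$$C_1=d,\qquad C_2^{(n)}=\frac{cd}{L}\quad\text{for all }n.$$
*No scheme has $C_1<d$.*
2. *Every linear scheme, whatever its dimension $d$ and relay load $C_1$, satisfies*
$$\max_n C_2^{(n)}\ \ge\ (\log s)^{1-\epsilon}\,\frac{cd}{L}.$$

*Proof.* The system and the scheme are given in Subsection III-C. The bound $C_1\ge d$ follows from the cut-set inequality (12), applied to a dataset that appears in $s+1$ clusters. Part 2 is proved in Section IV. ∎

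**Corollary 1.** *For every fixed prime power $q$, we have $\kappa_q(s)=(\log s)^{1+o(1)}$ as $s\to\infty$. More precisely, for every $\epsilon>0$ and all sufficiently large $s$,*
$$(\log s)^{1-\epsilon}\le\kappa_q(s)\le 2\log s+6 .$$

*Proof.* The lower bound follows from Theorem 1. The upper bound is proved in Section V. ∎

**Remark 1.** The loads in [4, Theorem 1] depend on the assignment only through $r_1$ and $r_{2,n}$. By (12), the bound $C_1\ge d/m_1$ holds for all schemes. If every dataset appears in exactly $r_1$ clusters and $C_1=d/m_1$, then (12) also gives $C_2^{(n)}\ge d/(m_1m_2^{(n)})$. Thus, at the optimal relay load, nonlinear encoding can help only when the replication across clusters is uneven.

**Remark 2.** In our system $m_1=1$ and $m_2^{(n)}$ is a constant, so the scheme of [4] has worker load $\Theta(d)$. Linear schemes can already do much better here, by Section V. The formula of [4] is therefore not a lower bound for each individual assignment. Theorem 1 compares our scheme with the best linear scheme for the given assignment.

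### B. Motivating Example

Let $q=2$ and consider three workers of one cluster. Workers 1 and 2 know a bit $x$, Workers 2 and 3 know $x'$, and Workers 1 and 3 know $y$. Suppose that the relay needs the two bits $x\oplus x'$ and $y$. If each worker sends the XOR of its bits, then the inputs $(0,0,0)$ and $(1,1,1)$ are confused. Let the workers send instead
$$X_1=x+y,\qquad X_2=x+x',\qquad X_3=x'+y\pmod 4 .$$
Give them the labels $\mathbf a_1=\mathbf a_3=(0,1)$ and $\mathbf a_2=(2,3)$ in $\mathbb Z_4^2$. The labels of the holders of $x$ add up to $2\mathbf e_1$, and so do those of the holders of $x'$. For $y$ they add up to $2\mathbf e_2$. Hence
$$X_1\mathbf a_1+X_2\mathbf a_2+X_3\mathbf a_3=2\,(x+x',\ y)\pmod 4,$$
which gives both bits.

This example is too small to beat all linear schemes, but it shows the mechanism. The message length depends only on the modulus, and not on the number of datasets or of sums. In the general scheme the relay extracts one sum for each replication level.

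### C. The Proposed Scheme

The constants of the construction come from the following lemma, which is proved in Subsection IV-D.

**Lemma 1.** *For every prime $p$ and integer $D\ge2$, there are integers $b\ge2$ and $B\ge1$ and a real $\gamma>0$ with the following property. Let $h$ be a sufficiently large power of two, and put $U=bh^4$ and $\lambda=\gamma h^{D-1}$. Then for some $P\ge1$ there are $b$-element sets $A_1,\dots,A_P\subseteq[U]$, vectors $\ell_1,\dots,\ell_P\in\mathbb Z^U$ and an invertible matrix $\mathbf M\in\mathbb F_p^{P\times P}$ such that*
$$\sum_{u\in A_x}\ell_y(u)=B\quad\text{for all }x,y\in[P],\tag{1}$$
$$\sum_{u\in[U]}\operatorname{rank}\mathbf M_u\le P/\lambda.\tag{2}$$
*Here $\mathbf M_u$ is the submatrix with rows $\{x:u\in A_x\}$ and columns $\{y:\ell_y(u)\ne0\}$.*

#### 1) Design of the Data Assignment

Fix $D\ge2$ with $4/(D+3)<\epsilon$, and take $b,B,\gamma$ from Lemma 1. Put $Q=pB$ and $c=\lceil\log_pQ\rceil$.

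Let $J$ be the largest integer with $(7J)^{J-1}\le s$, so that $J=\Theta(\log s/\log\log s)$. Let $h$ be the largest power of two with $h^{D+3}\le J$. This fixes $U$ and $\lambda$. For $j\in[J]$ define
$$\theta=7J,\qquad L=\theta^{J-1},\qquad L_j=\theta^{j-1},\qquad \tau_j=L/L_j .$$

Each of the $5s$ clusters consists of $2L$ *blocks*. A block has one worker for each pair $(u,\mathbf a)\in[U]\times\mathbb Z_Q^J$, and $\mathbf a$ is called the *label* of that worker. A cluster therefore has $2LUQ^J\le s^{1+\epsilon}$ workers when $s$ is large.

- A *$j$-team* is a set of $b$ workers of one block whose labels add up to $B\mathbf e_j$.
- A *$j$-crew* is a union of $L_j$ $j$-teams that lie in distinct blocks of one cluster.

For every $j\in[J]$, every set of $s+\tau_j$ clusters and every choice of one $j$-crew in each of them, there is one dataset, held by exactly the workers of these crews. We say that this dataset has *level* $j$. Every worker holds some dataset, and we have $r_1=s+1$ and $r_{2,n}=b$.

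#### 2) Design of the Encoding

Let $\mathbb K$ be an extension of $\mathbb F_q$ of any sufficiently large degree $e$. Put $d=Le$ and regard $\mathbf g_k$ as an element of $\mathbb K^L$.

**Cluster-to-server encoding.** Let $\mathcal C$ be the space of $L\times5s$ matrices over $\mathbb K$ whose rows lie in a fixed Reed–Solomon code with $s$ parity checks. For a dataset $\mathcal D_k$ of level $j$, let $\mathcal C_k\subseteq\mathcal C$ consist of the matrices supported on the first $L_j$ rows and on the columns of its $s+\tau_j$ clusters. Then $\dim\mathcal C_k=L_j\tau_j=L$.

By (F2), there is a linear map $\Phi:\mathcal C\to\mathbb K^L$ that is bijective on every $\mathcal C_k$. Let $\mathbf C_k\in\mathcal C_k$ be the matrix with $\Phi(\mathbf C_k)=\mathbf g_k$. The task of Relay $n$ is to compute column $n$ of $\sum_k\mathbf C_k$.

**Intra-cluster encoding.** Choose distinct $\alpha_1,\dots,\alpha_{2L}\in\mathbb K$ and put
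$$\mathbf v_{\beta,j}=(1,\alpha_\beta,\dots,\alpha_\beta^{L_j-1},0,\dots,0)^{\mathsf T}\in\mathbb K^L .$$
Suppose that $\mathcal D_k$ has level $j$ and appears in Cluster $n$. Since Vandermonde matrices are invertible, column $n$ of $\mathbf C_k$ can be written uniquely as $\sum_\beta x_{k,n,\beta}\mathbf v_{\beta,j}$, where $\beta$ runs over the $L_j$ blocks of its crew. All other $x_{k,n,\beta}$ are set to zero. Every holder of $\mathcal D_k$ can compute these coefficients.

Identify the additive group of $\mathbb K$ with $\mathbb F_p^f$. For $x\in\mathbb K$, let $\langle x\rangle\in\{0,\dots,p-1\}^f$ be its integer representative.

#### 3) Step-by-Step Algorithm

- **Worker-to-relay transmission.** A worker $w$ in block $\beta$ of Cluster $n$ sends
$$X_w=\sum_{k:\ w\text{ holds }\mathcal D_k}\langle x_{k,n,\beta}\rangle \bmod Q .$$
This message takes at most $Q^f\le|\mathbb K|^c$ values, so $C_2^{(n)}=ce=cd/L$ symbols suffice.

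- **Computation at the relay.** Let $\mathbf a_w$ be the label of $w$. The holders of a level-$j$ dataset in one block, if there are any, form a $j$-team. Hence
$$\sum_{w\in\text{block }\beta}\mathbf a_w[j]\,X_w\equiv B\sum_{k\text{ of level }j}\langle x_{k,n,\beta}\rangle\pmod{pB}.$$
Dividing by $B$, the relay obtains $y_{\beta,j}=\sum_{k\text{ of level }j}x_{k,n,\beta}\in\mathbb K$ for all $\beta$ and $j$.

- **Relay-to-server transmission.** Relay $n$ sends $\sum_{\beta,j}y_{\beta,j}\mathbf v_{\beta,j}$, which is column $n$ of $\sum_k\mathbf C_k$. Thus $C_1=Le=d$.

- **Recovery.** The server corrects $s_1$ erasures and $a_1$ errors in each row, and outputs $\Phi(\sum_k\mathbf C_k)=\mathbf g$.

## IV. Converse for Linear Schemes

Define
$$R_0=\tfrac18\min\{\lambda,\ J/U\}=\Omega\big(J^{1-4/(D+3)}\big).$$
For large $s$ we have $R_0\ge c(\log s)^{1-\epsilon}>1$. Put $\delta=d/L$. To prove part 2 of Theorem 1, it suffices to rule out a linear scheme in which every worker sends at most $R\delta$ symbols, where $1\le R<R_0$. Suppose that such a scheme exists. Since $b\le U$, we then have
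$$\theta=7J\ge56\,bR.\tag{3}$$

### A. From a Linear Scheme to Subspaces

Let $\mathbb X$ be the direct sum of the message spaces of all workers, and let $\mathbf E:(\mathbb F_q^d)^K\to\mathbb X$ be their joint encoding map. Let $\mathcal N$ be the image under $\mathbf E$ of the inputs with sum zero. We work in $\mathbb X/\mathcal N$.

Let $V_w$ be the image in this quotient of the message space of worker $w$, so that $\dim V_w\le R\delta$. For a set $\mathcal W$ of workers put $V_{\mathcal W}=\sum_{w\in\mathcal W}V_w$. We write $V^{(n)}$ for the space of all workers of Cluster $n$.

The class of $\mathbf E(\mathbf g_1,\dots,\mathbf g_K)$ depends only on $\sum_k\mathbf g_k$. Let $\Delta$ be the space of all these classes. It has two properties.

- **(P1)** If $\mathcal W$ is the set of holders of a dataset, then $\Delta\subseteq V_{\mathcal W}$.
- **(P2)** We have $\dim\Delta=d$, and $\Delta\cap\sum_{n\in\mathcal G}V^{(n)}=0$ whenever $|\mathcal G|\le s$.

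For (P1), take inputs in which only that dataset has a nonzero gradient. For (P2), suppose that the class belonging to a sum $\mathbf g$ lies in $\sum_{n\in\mathcal G}V^{(n)}$. Then some input with sum $\mathbf g$ makes all workers outside $\mathcal G$ send zero. The relays outside $\mathcal G$ then act as they do on the zero input, so (F1) forces $\mathbf g=\mathbf 0$. The case $\mathcal G=\emptyset$ gives $\dim\Delta=d$.

For subspaces we use the notation
$$H(X|Z)=\dim(X+Z)-\dim Z,\qquad I(X;\Delta|Z)=H(\Delta|Z)-H(\Delta|Z+X).$$
These quantities obey the usual chain rules, and $H(X|Z)$ does not increase when $Z$ grows. In particular,
$$I(X;\Delta|Z+T)\ge I(X;\Delta|Z)-H(T|Z).\tag{4}$$
Expanding the dimensions also gives
$$I(X;\Delta|Z)=\dim\big(X\cap(Z+\Delta)\big)-\dim(X\cap Z).\tag{5}$$

### B. Reduction to One Block

The next lemma says that in some block the $J$ levels behave like $J$ independent tasks.

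**Lemma 2.** *There are a block and a chain of subspaces*
$$Y_1^-\subseteq Y_1^+\subseteq Y_2^-\subseteq Y_2^+\subseteq\dots\subseteq Y_J^-\subseteq Y_J^+$$
*such that, with $\pi_j(X)=\dim(X\cap Y_j^+)-\dim(X\cap Y_j^-)$, every $j$-team $\mathcal T$ of this block satisfies $\pi_j(V_{\mathcal T})\ge\delta/4$, for every $j\in[J]$.*

*Proof.* We first build sets of clusters $\mathcal G_1\subseteq\dots\subseteq\mathcal G_J$ with $|\mathcal G_j|=s-\tau_j$, and subspaces $Z_j$ that contain $G_j=\sum_{n\in\mathcal G_j}V^{(n)}$. The set $\mathcal G_1$ is arbitrary. Steps 1 and 2 are performed alternately for $j=1,2,\dots$.

**Step 1: construction of $Z_j$.** Start with $Z=G_j$. Suppose that some cluster outside $\mathcal G_j$, not yet picked at level $j$, has a $j$-crew $\mathcal W$ with $I(V_{\mathcal W};\Delta|Z)<L_j\delta/2$. Then pick that cluster, replace $Z$ by $Z+V_{\mathcal W}$, and repeat.

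This process makes fewer than $2\tau_j$ picks. Indeed, $H(\Delta|G_j)=d$ by (P2), so after $2\tau_j$ picks we would have $H(\Delta|Z)>d-\tau_jL_j\delta=0$. But $Z$ would then contain the spaces of $j$-crews in $s+\tau_j$ distinct clusters, which contradicts (P1).

Let $Z_j$ be the final value of $Z$. A $j$-crew has $bL_j$ workers, so
$$H(Z_j+\Delta|G_j)\le2\tau_j\,bL_jR\delta+d\le3bRd.\tag{6}$$
Every $j$-crew $\mathcal W$ of a cluster that is outside $\mathcal G_j$ and was not picked satisfies
$$I(V_{\mathcal W};\Delta|Z_j)\ge L_j\delta/2.\tag{7}$$
For every cluster $n$, put $F_{j,n}=V^{(n)}\cap(Z_j+\Delta)$.

**Step 2: construction of $\mathcal G_{j+1}$, for $j<J$.** Add $\tau_j-\tau_{j+1}\ge\tau_j/2$ new clusters to $\mathcal G_j$, one at a time. Each time, choose a new cluster $n$ that maximizes $H(F_{j,n}|G)$, where $G$ is the space of the current set of clusters. This quantity is zero for clusters already in the set.

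The space $F_{j,n}$ lies in both $V^{(n)}$ and $Z_j+\Delta$. Hence each addition lowers $H(Z_j+\Delta|G)$ by at least the current maximum. The maximum never increases, so (6) gives
$$H(F_{j,n}|G_{j+1})\le\frac{3bRd}{\tau_j/2}=6bRL_j\delta\qquad\text{for all }n.\tag{8}$$

**Step 3: choice of the cluster and the block.** Step 1 picks fewer than $2\sum_j\tau_j\le4L\le4s$ clusters in total, and $|\mathcal G_J|<s$. We can therefore fix a cluster $n\notin\mathcal G_J$ that was never picked. Write $V=V^{(n)}$ and $F_j=F_{j,n}$.

We construct subspaces $T_j\subseteq V$ in order, starting from $T_0=F_0=0$. The space $T_j$ will be the sum of $T_{j-1}+F_{j-1}$ and the spaces of fewer than $L_j$ $j$-teams. Suppose that this has been done for all levels below $j$, and put $T=T_{j-1}+F_{j-1}$. For $i<j$ we have $G_{i+1}\subseteq Z_j$. Hence (8) and (3) give
$$H(T|Z_j)\le\sum_{i<j}\big(6bRL_i\delta+bRL_i\delta\big)\le\frac{14bR}{\theta}L_j\delta\le\frac{L_j\delta}{4}.$$
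By (4) and (7), every $j$-crew $\mathcal W$ of Cluster $n$ therefore satisfies
$$I(V_{\mathcal W};\Delta|Z_j+T_{j-1}+F_{j-1})\ge L_j\delta/4.\tag{9}$$

Now suppose that some block of Cluster $n$, not yet picked at level $j$, has a $j$-team $\mathcal T$ with $I(V_{\mathcal T};\Delta|Z_j+T)<\delta/4$. Then pick that block, replace $T$ by $T+V_{\mathcal T}$, and repeat. If $L_j$ picks were made, the chosen teams would form a crew that violates (9), by the chain rule. So the process stops earlier, and we let $T_j$ be the final value of $T$.

Fewer than $\sum_jL_j<2L$ blocks are picked in total. Fix a block that was never picked. For each $j$, all its $j$-teams satisfy $I(V_{\mathcal T};\Delta|Z_j+T_j)\ge\delta/4$. Define
$$Y_j^-=V\cap(Z_j+T_j),\qquad Y_j^+=V\cap(Z_j+T_j+\Delta).$$
Since $T_j\subseteq V$, the modular law gives $Y_j^+=F_j+T_j$. For $j<J$ this space lies in $T_{j+1}\subseteq Y_{j+1}^-$, so we have a chain. Finally, (5) gives $\pi_j(X)=I(X;\Delta|Z_j+T_j)$ for every $X\subseteq V$. ∎

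### C. The Bound Inside One Block

Fix the block and the chain of Lemma 2, and the objects of Lemma 1. Because the spaces form a chain, every subspace $X$ satisfies
$$\sum_{j=1}^J\pi_j(X)\le\dim X.\tag{10}$$

Let $\mathcal R_j$ be the set of maps $\rho:[U]\to\mathbb Z_Q^J$ with $\sum_{u\in A_x}\rho(u)=B\mathbf e_j$ for all $x\in[P]$. Let $\mathcal R_0$ be the group of maps for which all these sums vanish. For any map $\rho$ and any $y\in[P]$, put
$$S_{y,\rho}=\sum_{u:\ \ell_y(u)=0}V_{(u,\rho(u))}.$$

**Claim 1.** *For all $j\in[J]$ and $\rho\in\mathcal R_j$, we have $\sum_{y\in[P]}\pi_j(S_{y,\rho})\ge P\delta/8$.*

*Proof.* Let $\mathbb V$ be the external direct sum of the spaces $V_{(u,\rho(u))}$ for $u\in[U]$. Let $\psi:\mathbb V\to\mathbb X/\mathcal N$ be the map that adds the components.

For each $x$, the workers $(u,\rho(u))$ with $u\in A_x$ form a $j$-team. By Lemma 2, there is a subspace $W_x\subseteq\mathbb V$ of dimension at least $\delta/4$, supported on $A_x$, such that $\psi(W_x)\subseteq Y_j^+$ and the induced map $W_x\to Y_j^+/Y_j^-$ is injective.

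For a tuple $(w_x)_x\in\bigoplus_xW_x$, define $w'_y=\sum_x\mathbf M(x,y)\,w_x\in\mathbb V$. Impose the conditions
$$w'_y(u)=0\quad\text{whenever }\ell_y(u)\ne0 .$$
For fixed $u$, only the rows $x$ with $u\in A_x$ contribute to $w'_y(u)$. It is therefore enough to impose the condition for those $y$ that index a column basis of $\mathbf M_u$. This amounts to at most $R\delta\operatorname{rank}\mathbf M_u$ scalar equations. By (2) and $R<\lambda/8$, the solutions form a space of dimension at least
$$P\delta/4-R\delta P/\lambda\ge P\delta/8 .$$

The map $(w_x)_x\mapsto(\psi(w'_y)+Y_j^-)_y$ is injective, because $\mathbf M$ is invertible and each $W_x$ embeds in $Y_j^+/Y_j^-$. For a solution we have $\psi(w'_y)\in S_{y,\rho}\cap Y_j^+$. Thus the $y$-th component of its image lies in a space of dimension $\pi_j(S_{y,\rho})$. Comparing dimensions proves the claim. ∎

Fix $y$. By (1), the map $u\mapsto\ell_y(u)\mathbf e_j$ belongs to $\mathcal R_j$, so $\mathcal R_j$ is the translate of $\mathcal R_0$ by this map. The translation does not change $\rho(u)$ when $\ell_y(u)=0$. Hence $S_{y,\rho}$ has the same distribution for uniform $\rho\in\mathcal R_j$ as for uniform $\rho\in\mathcal R_0$. Claim 1 and (10) now give
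$$\frac{JP\delta}{8}\le\sum_{y}\sum_{j}\mathbb E_{\rho\in\mathcal R_j}\,\pi_j(S_{y,\rho})=\sum_y\mathbb E_{\rho\in\mathcal R_0}\sum_j\pi_j(S_{y,\rho})\le PUR\delta .$$
Thus $R\ge J/(8U)\ge R_0$, a contradiction. It remains to prove Lemma 1.

### D. Proof of Lemma 1

A *weighting* of a set is a finitely supported function from it to $\mathbb F_p$ whose values add up to 1. The *image* of a weighting under a map is obtained by summing over the fibers. Every weighting can be lifted along a surjection.

The first claim is a form of the Chinese remainder theorem. It rests on a standard property of rings in which $p$-th roots exist and are unique.

**Claim 2.** *Let $\Omega$ be an affine space over $\mathbb Q$, and let $\mathcal K_1,\dots,\mathcal K_r$ be subspaces of its space of translations. Let $\mu_i$ be a weighting of $\Omega/\mathcal K_i$ for each $i$. If $\mu_i$ and $\mu_{i'}$ have the same image on $\Omega/(\mathcal K_i+\mathcal K_{i'})$ for all $i,i'$, then some weighting of $\Omega$ has image $\mu_i$ for every $i$.*

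*Proof.* Choose an origin and work in the commutative group ring $\mathbb F_p[\Omega]$. Let $I_{\mathcal K}$ be the kernel of the map to $\mathbb F_p[\Omega/\mathcal K]$. It is generated by the elements $[v]-[0]$ with $v\in\mathcal K$, so $I_{\mathcal K+\mathcal K'}=I_{\mathcal K}+I_{\mathcal K'}$.

The $p$-th power map sends $\sum c_v[v]$ to $\sum c_v[pv]$. It is therefore bijective on the group ring of any rational vector space. In particular, $\eta^p\in I_{\mathcal K}$ implies $\eta\in I_{\mathcal K}$.

Write $I_i=I_{\mathcal K_i}$ and lift each $\mu_i$ to $f_i\in\mathbb F_p[\Omega]$. We use induction on $r$, the case $r=1$ being clear. Suppose that $f\equiv f_i\pmod{I_i}$ for all $i<r$. Then $f-f_r\in I_i+I_r$ for all $i<r$. Choose $m$ with $p^m\ge r-1$ and write $f-f_r=\eta^{p^m}$. Then $\eta\in I_i+I_r$ for all $i<r$, and hence
$$f-f_r\in\prod_{i<r}(I_i+I_r)\subseteq I_1\cdots I_{r-1}+I_r .$$
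Write $f-f_r=f'+f''$ with $f'\in I_1\cdots I_{r-1}$ and $f''\in I_r$. Then $f-f'$ has all the required images. ∎

Put $t=3D+1$. For $T\subsetneq[t]$, let $\Omega_T$ be the affine space of arrays $(z_v)_{v\in T}$, with $z_v\in\mathbb Q^{[t]\setminus\{v\}}$, such that
$$\sum_{w\ne v}z_v(w)=1\quad(v\in T),\qquad z_v(w)+z_w(v)=0\quad(v,w\in T,\ v\ne w).$$
These arrays describe flows on the complete graph with net outflow 1 at each vertex of $T$. For $T\subseteq T'\subsetneq[t]$, the restriction $\Omega_{T'}\to\Omega_T$ is onto, since the outflow of a new vertex can be corrected on an edge to a vertex outside $T'$.

No flow has net outflow 1 at every vertex. The next claim gives a weighting that looks like such a flow on any $D$ vertices.

**Claim 3.** *There is a weighting $\mu$ of $\prod_{v\in[t]}\Omega_{\{v\}}$ whose marginal on every set $T$ of at most $D$ vertices is supported on $\Omega_T$.*

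*Proof.* For $D$-element sets $T$ and $T'$, call weightings of $\Omega_T$ and $\Omega_{T'}$ *compatible* if they are images of one weighting of $\Omega_{T\cup T'}$. We construct pairwise compatible weightings $\mu_T$, one set at a time. Suppose that $\mu_{T_1},\dots,\mu_{T_r}$ have been chosen, and let $T$ be the next set.

Divide $\Omega_{T\cup T_i}$ by the sum of the kernels of the linear parts of its restrictions to $T$ and to $T_i$. The result is a quotient of $\Omega_{T_i}$, and it is also a quotient $\Omega_T/\mathcal K_i$ of $\Omega_T$. Let $\nu_i$ be the image of $\mu_{T_i}$ on it. By Claim 2 with two subspaces, any weighting of $\Omega_T$ with image $\nu_i$ is compatible with $\mu_{T_i}$.

For any $i,i'$, the set $T\cup T_i\cup T_{i'}$ has fewer than $t$ elements. So $\mu_{T_i}$ and $\mu_{T_{i'}}$ have a common lift to $\Omega_{T\cup T_i\cup T_{i'}}$. The image of this lift on $\Omega_T$ has images $\nu_i$ and $\nu_{i'}$, which therefore agree on $\Omega_T/(\mathcal K_i+\mathcal K_{i'})$. Claim 2 now gives a weighting $\mu_T$ with all the images $\nu_i$.

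Compatible weightings $\mu_T$ and $\mu_{T'}$ have the same marginal on $T\cap T'$. Regard $\mu_T$ as a weighting of $\prod_{v\in T}\Omega_{\{v\}}$. A last application of Claim 2, to the coordinate projections of $\prod_{v\in[t]}\Omega_{\{v\}}$, gives $\mu$. ∎

Multiply the points in the support of $\mu$ by a common denominator $B_0\ge1$. Let $\Sigma_v$ be the finite set of integer vectors that then occur as $z_v$. Put $B=tB_0$ and $b=\binom t2$. Every $z\in\prod_v\Sigma_v$ satisfies
$$\sum_{v<w}\big(z_v(w)+z_w(v)\big)=B.\tag{11}$$
These objects do not depend on $h$, and neither do the constants in $O(\cdot)$ below.

**The sets and the vectors.** Let $\Pi=\mathbb F_h^2$ be the affine plane of order $h$. For large $h$, we can give distinct directions of $\Pi$ to the elements $\sigma$ of the disjoint union of the sets $\Sigma_v$. Let $\mathbf G_\sigma$ be the $\Pi\times\Pi$ matrix over $\mathbb F_p$ with entry 1 when the two points lie on a common line of direction $\sigma$, and entry 0 otherwise. It has rank $h$ and unit diagonal.

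Two distinct points determine one direction. So for each $v$ there is a function $\zeta_v:\Pi\times\Pi\to\Sigma_v$ such that, for all $\sigma\in\Sigma_v$,
$$(\mathbf I-\mathbf G_\sigma)(\xi,\eta)\ne0\ \Longrightarrow\ \zeta_v(\xi,\eta)=\sigma .$$

Identify $[U]$ with the set of tuples $(v,w,\xi,\xi')$, where $1\le v<w\le t$ and $\xi,\xi'\in\Pi$. For $x,y\in\Pi^t$ define
$$A_x=\{(v,w,x_v,x_w):v<w\},$$
$$\ell_y(v,w,\xi,\xi')=\zeta_v(\xi,y_v)(w)+\zeta_w(\xi',y_w)(v).$$
Then (1) follows from (11), applied to $z_v=\zeta_v(x_v,y_v)$.

**The matrix.** Consider the $h^{2t}\times h^{2t}$ matrix
$$\widetilde{\mathbf M}=\sum_z\mu(z)\bigotimes_{v\in[t]}(\mathbf I-\mathbf G_{z_v}).$$
Since $\sum_z\mu(z)=1$, it differs from the identity by a matrix of rank $O(h^{2t-1})$. Its rank $P$ is therefore at least $h^{2t}/2$ for large $h$.

Fix $u=(v,w,\xi,\xi')$, and let $\widetilde{\mathbf M}_u$ be the submatrix defined as in Lemma 1. Group its columns by the value of $(y_v,y_w)$. Within one group, $\sigma=\zeta_v(\xi,y_v)$ and $\sigma'=\zeta_w(\xi',y_w)$ are fixed, and $\sigma(w)+\sigma'(v)\ne0$. By the defining property of $\zeta_v$ and $\zeta_w$, the columns of the group form a scalar multiple of
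$$\mathbf M^{\sigma,\sigma'}=\sum_{z:\ z_v=\sigma,\ z_w=\sigma'}\mu(z)\bigotimes_{i\ne v,w}(\mathbf I-\mathbf G_{z_i}).$$

Expand the tensor product. For $T\subseteq[t]\setminus\{v,w\}$ and $(\sigma_i)_{i\in T}$, collect the terms that have the factors $\mathbf G_{\sigma_i}$ in the positions of $T$ and identities elsewhere. Up to sign, their total coefficient is the marginal of $\mu$ on $T\cup\{v,w\}$, evaluated at a point with $z_v(w)+z_w(v)\ne0$. By Claim 3, this coefficient vanishes if $|T|\le D-2$. Each of the $O(1)$ remaining terms has rank at most
$$h^{2(t-2)-|T|}\le h^{2t-3-D}.$$

There are $O(1)$ pairs $(\sigma,\sigma')$, so $\operatorname{rank}\widetilde{\mathbf M}_u=O(h^{2t-3-D})$. Summing over the $bh^4$ values of $u$ gives
$$\sum_u\operatorname{rank}\widetilde{\mathbf M}_u=O(h^{2t+1-D})=O(P/h^{D-1}).$$
Let $\mathbf M$ be an invertible $P\times P$ submatrix of $\widetilde{\mathbf M}$, and keep only the sets $A_x$ and the vectors $\ell_y$ that belong to its rows and columns. Then (2) holds for a suitable $\gamma>0$. This proves Lemma 1, and with it part 2 of Theorem 1. ∎

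## V. An Upper Bound on the Gain

This section serves only to show that the exponent in Theorem 1 is best possible. It combines a routine cut-set argument with superposition in the style of multilevel diversity coding [16].

**The cut-set bound.** Consider any scheme for any system with $s\ge1$, and put
$$m_{k,n}=\max\{0,\ r_{2,n}^k-s_2^{(n)}-2a_2^{(n)}\},\qquad \phi_{k,n}=\min\{d,\ C_1,\ m_{k,n}C_2^{(n)}\}.$$
Then for every $k$ and every set $\mathcal G$ of at most $s$ clusters,
$$\sum_{n\notin\mathcal G}\phi_{k,n}\ge d.\tag{12}$$

To see this, set all gradients except $\mathbf g_k$ to zero. For each $n\notin\mathcal G$, record either the fault-free message of Relay $n$ or the messages of $m_{k,n}$ fixed holders of $\mathcal D_k$ in Cluster $n$, whichever is shorter. Suppose that two values of $\mathbf g_k$ give the same record. By (F1), worker faults can make the relay messages for these two values agree outside $\mathcal G$. A second use of (F1) then confuses the server. So the record determines $\mathbf g_k$ and has length at least $d$. Capping each term at $d$ preserves this inequality, which proves (12).

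**A linear scheme.** Put $i_0=\lceil\log(2s)\rceil$. Multiply $d$ and all loads by $2^{i_0}$, which preserves (12), and count symbols in a large extension field $\mathbb K$. We use one layer for each size
$$\Lambda=2^{-i}\min\{d,C_1\},\qquad 0\le i\le i_0 .$$

In a layer, the messages of the workers of Cluster $n$ form $C_2^{(n)}$ words of a Reed–Solomon code with $s_2^{(n)}+2a_2^{(n)}$ parity checks. We use the zero code if the cluster has no more workers than parity checks. The relay decodes these words and applies a linear map to $\mathbb K^\Lambda$.

The message arrays supported on the holders of $\mathcal D_k$ form a space of dimension $m_{k,n}C_2^{(n)}$. By (F2), we can choose the relay's map so that the image of this space has dimension $\min\{\Lambda,\phi_{k,n}\}$ for every $k$. We further require each of the $\Lambda$ coordinates to satisfy $s$ Reed–Solomon parity checks across the relays. The holders of $\mathcal D_k$ can then produce a space of admissible relay outputs of dimension at least
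$$\sum_n\min\{\Lambda,\phi_{k,n}\}-s\Lambda.\tag{13}$$

Let $\phi^*$ be the $(s+1)$-st largest of the numbers $\phi_{k,n}$. If $\phi^*$ is at least the smallest layer size, choose a layer with $\phi^*/2<\Lambda\le\phi^*$. The $s$ largest terms in (13) cancel $s\Lambda$, and the others add up to at least $d/2$ by (12). Otherwise choose the smallest layer. Then the sum in (13) is at least $d$, and $s\Lambda\le d/2$. In both cases (13) is at least $d/2$.

Run two copies of every layer, so that each dataset can produce a space of dimension at least $d$. By (F2), one linear map to $\mathbb K^d$ is onto on all these spaces. The holders of $\mathcal D_k$ encode $\mathbf g_k$ by a linear right inverse, and each worker adds the contributions of its datasets. The server corrects the relay faults and applies this map to obtain $\mathbf g$. Every normalized load has grown by a factor of at most $2(i_0+1)\le2\log s+6$. This completes the proof of Corollary 1. ∎

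## VI. Conclusion

We showed that linear encoding is not optimal in hierarchical gradient coding with a prescribed data assignment. Over every fixed finite field, the worst-case loss is $(\log s)^{1+o(1)}$, where $s=s_1+2a_1$. The loss occurs with reliable workers and at the optimal relay load, and straggling relays alone are enough to cause it.

Our assignment is specially constructed and has a very large number of datasets, and we did not estimate the constants $c$ and $s_0$. It remains open whether $\kappa_q(s)=\Theta(\log s)$, and whether nonlinear encoding already helps when there is a single straggling relay.
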